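# The radius of convergence of sub-sampled Newton methods with eigenvalue thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study NewSamp, the method of Erdogdu and Montanari for minimizing an average of $n$ convex functions on $\mathbb R^p$. It takes a Newton step with a sub-sampled Hessian whose small eigenvalues have been raised to the $(r+1)$-th largest one. Let $\lambda_1^*\ge\dots\ge\lambda_p^*$ be the eigenvalues of the Hessian at a minimizer, and let $M$ be the Lipschitz constant of the Hessian. The known composite bound guarantees convergence within a distance of order $\lambda_p^*/M$, as for Newton's method. We prove that the radius of convergence is in fact of order $\lambda_{r+1}^*/M$, and that this order is optimal for every spectrum. The algorithm is unchanged and runs with unit step size. Neither the radius nor the sample sizes depend on $\lambda_p^*$, which may be zero. For sequentially dependent sub-samples the same result holds up to logarithmic factors in $\lambda_{r+1}^*/\lambda_p^*$. We also prove a one-step bound, for general step sizes and projections, which has no quadratic term and in which the sampling error is squared.

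## 1 Introduction

This paper concerns the finite-sum problem
$$
\underset{\theta}{\text{minimize}}\quad f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),
$$
where each $f_i:\mathbb R^p\to\mathbb R$ is convex. When a full gradient is affordable and a full Hessian is not, one can iterate
$$
\theta^{t+1}=\theta^t-\eta_tQ^t\nabla f(\theta^t),
$$
with a matrix $Q^t$ computed from a random set $S_t$ of components.

In NewSamp [EM15], the eigenvalues $\lambda_1^t\ge\dots\ge\lambda_p^t$ of the sub-sampled Hessian are replaced by $\max\{\lambda_j^t,\lambda_{r+1}^t\}$, and $Q^t$ is the inverse of the resulting matrix. Write $e_t=\theta^t-\theta_*$ for the error. For $\eta_t=1$, the main theorem of [EM15] states that, with probability at least $1-2/p$,
$$
\|e_{t+1}\|\le\left(1-\frac{\lambda_p^t}{\lambda_{r+1}^t}+\frac{CK}{\lambda_{r+1}^t}\sqrt{\frac{\log p}{|S_t|}}\right)\|e_t\|+\frac{M}{2\lambda_{r+1}^t}\|e_t\|^2. \tag{1.1}
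$$
Here $K$ bounds the component Hessians and $C$ is an absolute constant.

Both error terms in (1.1) must be paid for out of the gap $\lambda_p^t/\lambda_{r+1}^t$. The bound therefore gives a contraction only when
$$
\|e_t\|<2\lambda_p^t/M\qquad\text{and}\qquad |S_t|\gtrsim (K/\lambda_p^t)^2\log p .
$$
The threshold has cancelled from both conditions. Later work reduced the sample size [YLZ21], but the neighborhood of convergence still shrinks with the smallest eigenvalue. These results do not show whether thresholding makes the method less sensitive to its starting point.

We show that it does, and determine by how much. Our results are the following.

1. In a ball of radius of order $\lambda_{r+1}^t/M$, and in the ill-conditioned case $\nu\le\lambda_{r+1}^t/2$, a unit step satisfies
$$
\|e_{t+1}\|\le\left(1-\frac{\nu}{\lambda_{r+1}^t}+\frac{CK^2\log p}{(\lambda_{r+1}^t)^2|S_t|}\right)\|e_t\| .
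$$
Here $\nu\ge0$ is a local lower bound on the Hessian. Theorem 3.1 gives the version for general step sizes and projections.

2. Our main result, Theorem 3.3, removes $\lambda_p^*$ from all hypotheses. With a first sample of size $\tilde O(K\lambda_1^*/(\lambda_{r+1}^*)^2)$ and later samples of size $\tilde O(K/\lambda_{r+1}^*)$, the method converges from a ball of radius of order $\lambda_{r+1}^*/M$. The asymptotic linear coefficient is at most $1-(1-\epsilon)\lambda_p^*/\lambda_{r+1}^*$. If $\lambda_p^*=0$, the iterates stay bounded and the objective gap is $O(1/t)$.

3. For arbitrarily dependent sub-samples, including one fixed sub-sample, the radius loses only a factor $\sqrt{1+\log(\lambda_{r+1}^*/\lambda_p^*)}$ (Theorem 3.4). The sample size is logarithmic in $p$, whereas the corresponding theorem of [EM15] has a factor $p$.

4. For every spectrum there is a problem on which NewSamp cycles at distance $4\lambda_{r+1}^*/M$ from the minimizer. Both sample sizes in item 2 are necessary in the worst case, up to logarithms (Theorem 3.5).

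Thus thresholding enlarges the worst-case radius of Newton's method by a factor of order $\lambda_{r+1}^*/\lambda_p^*$, which can be arbitrarily large.

Section 1.1 discusses earlier work and Section 2 recalls the algorithm. The results are stated in Section 3 and applied to generalized linear models in Section 4. All proofs are in the appendices.

### 1.1 Related Work

The closest result is due to Ye, Luo and Zhang [YLZ21]; see also [YLZ16]. By comparing the sub-sampled and full Hessians in the semidefinite order, they showed that $\tilde O(K/\lambda_{r+1})$ samples suffice for local linear convergence of NewSamp. That order of sample size is theirs, and we use the same kind of comparison. Their guarantee assumes strong convexity and holds in a neighborhood that shrinks with the strong convexity constant.

Roosta-Khorasani and Mahoney [RM16, RM19] proved local composite rates for sub-sampled Newton methods, including spectrally regularized ones, and global rates under a line search. Bounds in expectation appear in [BBN19], and sample sizes based on an effective dimension in [LWZ19]. For Newton's method itself, a radius of order $\lambda_p^*/M$ is classical [TW79]. We know of no earlier radius for unit-step NewSamp that is independent of $\lambda_p^*$.

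Global convergence can be obtained by modifying the iteration. Examples include gradient-dependent regularization [Mis23], Hessian averaging with a line search or an extragradient correction [NDM23, JDM24], and acceptance tests [DGHS26]. Doikov, Stich and Jaggi [DSJ24] obtain global rates governed by the $(r+1)$-th eigenvalue. They add to a rank-$r$ Hessian a regularizer that is set from problem constants or by an adaptive search. Singular minimizers have been treated by regularized Newton methods under a local error bound [LFQY04]. Our results concern the iteration with no such safeguards, whose threshold is read from the current sample. We do not claim a better global complexity than these methods.

A ridge-regularized Newton step can be analyzed as an inexact proximal step [MS12], and a fixed preconditioner can be analyzed in its own norm. For changing preconditioners, the standard tool is variable metric quasi-Fejér monotonicity [CV13], which asks that the increases of the metric be summable. Fresh sub-samples do not in general have this property.

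## 2 NewSamp: sub-sampling and eigenvalue thresholding

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A=(v^\top Av)^{1/2}$. Let
$$
H(\theta)=\nabla^2f(\theta),\qquad H_S(\theta)=\frac1{|S|}\sum_{i\in S}\nabla^2f_i(\theta).
$$
For a symmetric matrix $A$, let $\max(A,\tau)$ be the matrix obtained by replacing each eigenvalue $a$ of $A$ by $\max\{a,\tau\}$. Let $\mathcal P_{\mathcal C}$ be the Euclidean projection onto a closed convex set $\mathcal C$.

> **Algorithm 1** (NewSamp [EM15]). Given $\theta^0$, a rank $0\le r<p$, step sizes $\eta_t>0$ and sample sizes, repeat for $t=0,1,\dots$:
>
> 1. Draw $S_t$ and form $A_t=H_{S_t}(\theta^t)$.
> 2. Let $\tau_t$ be the $(r+1)$-th largest eigenvalue of $A_t$, and set $B_t=\max(A_t,\tau_t)$.
> 3. Set $\theta^{t+1}=\mathcal P_{\mathcal C}\big(\theta^t-\eta_tB_t^{-1}\nabla f(\theta^t)\big)$.

The step is defined when $\tau_t>0$. It is a Newton step on the top $r$ eigenvectors of $A_t$ and a gradient step on their orthogonal complement.

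A short gradient step on a convex function never increases the distance to a minimizer, however flat the function is. This suggests that $\lambda_p^*$ should not affect the radius. The difficulty is that the two subspaces change at every iteration, so that error leaks from one into the other. We control the leakage with the inequality
$$
\|H(\theta)e-\nabla f(\theta)\|^2\le4M\|e\|\,\langle\nabla f(\theta),e\rangle,\qquad e=\theta-\theta_*, \tag{2.1}
$$
proved in Lemma A.1. The quadratic term of (1.1) comes from bounding the same residual by $M\|e\|^2/2$. Inequality (2.1) uses convexity to show that the residual is small whenever a gradient step makes little progress.

## 3 Theoretical results

Throughout, the $f_i$ are convex and twice continuously differentiable, and $\theta_*\in\mathcal C$ satisfies $\nabla f(\theta_*)=0$. We put $H_*=H(\theta_*)$, denote its eigenvalues by $\lambda_1^*\ge\dots\ge\lambda_p^*\ge0$, and assume that
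$$
\lambda:=\lambda_{r+1}^*>0 .
$$

Sample sizes are deterministic. A uniform sample may be drawn with or without replacement. We consider two schemes.

- **S1 (independent sub-sampling).** Each $S_t$ is uniform and independent of the past.
- **S2 (sequentially dependent sub-sampling).** Each $S_t$ is uniform, and the joint law of $(S_t)_{t\ge0}$ is arbitrary.

The dependent scheme of [EM15] has i.i.d. data and index sets chosen independently of the data. It reduces to S2 by conditioning on the sets and relabeling the data with a uniformly random permutation.

**Assumption 1** (Lipschitz continuity). For some $M>0$ and all $\theta,\theta'$, we have $\|H(\theta)-H(\theta')\|\le M\|\theta-\theta'\|$.

**Assumption 2** (Bounded Hessian). For all $i$ and $\theta$, we have $\|\nabla^2f_i(\theta)\|\le K$.

The proofs use these assumptions only on a ball around $\theta_*$, although that ball need not lie in $\mathcal C$.

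Given a failure probability $\delta\in(0,1/2]$, define
$$
\ell_t=\log\frac{8p(t+1)^2}{\delta},\qquad \omega_t=2\sqrt{\frac{K\ell_t}{\lambda|S_t|}} .
$$
If $S_t$ is the whole index set, we take $\omega_t=0$ instead.

### 3.1 Independent sub-sampling

We begin with a direct counterpart of (1.1).

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and use scheme S1. Let $\nu_t\ge0$ be such that $H(\theta)\succeq\nu_tI$ whenever $\|\theta-\theta_*\|\le2\|e_t\|$. With probability at least $1-\delta$, the following holds. If $\tau_t>0$,*
$$
\Delta_t:=1-\eta_t\frac{\nu_t}{\tau_t}-|1-\eta_t|>0\qquad\text{and}\qquad\|e_t\|\le\frac{\Delta_t^2}{32\eta_t}\cdot\frac{\tau_t}{M},
$$
*then*
$$
\|e_{t+1}\|\le\left(1-\eta_t\frac{\nu_t}{\tau_t}+\frac{36\,\eta_t^2K^2\log(2p/\delta)}{\Delta_t\,\tau_t^2\,|S_t|}\right)\|e_t\| .
$$

For $\nu_t<\tau_t$, the condition $\Delta_t>0$ is equivalent to $\eta_t<2/(1+\nu_t/\tau_t)$. This is the interior of the step size range of [EM15], with $\nu_t$ in place of $\lambda_p^t$. Iterating the theorem gives the following.

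**Corollary 3.2** (Projected iterations). *In the setting of Theorem 3.1, let $\eta_t=1$, and suppose that $H(\theta)\succeq\nu I$ for all $\theta$, where $0<\nu\le\lambda/4$. If*
$$
\|e_0\|\le\frac{\lambda}{256M}\qquad\text{and}\qquad|S_t|\ge\frac{288K^2\ell_t}{\nu\lambda}\quad\text{for all }t,
$$
*then, with probability at least $1-\delta$, we have $\|e_{t+1}\|\le(1-\frac{\nu}{3\lambda})\|e_t\|$ for all $t$.*

The sample size in this corollary still depends on $\nu$. To remove that dependence we allow the distance to increase at individual steps, and follow the whole trajectory.

We measure the initial error by
$$
D=\|e_0\|+\frac{\omega_0}{\sqrt\lambda}\,\|e_0\|_{H_*}.
$$
Note that
$$
D\le2\|e_0\|\qquad\text{if}\qquad|S_0|\ge4K\lambda_1^*\ell_0/\lambda^2. \tag{3.1}
$$
The curvature that determines the rate at a point $\theta$ is
$$
\mu(\theta)=\min\left\{\lambda_p^*,\ \frac{\langle\nabla f(\theta),\theta-\theta_*\rangle}{\|\theta-\theta_*\|^2}\right\},\qquad\mu(\theta_*)=\lambda_p^* .
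$$
If $f$ is $\nu$-strongly convex, then $\mu\ge\nu$. In general, convexity and Assumption 1 give, for $\theta\ne\theta_*$,
$$
\mu(\theta)\ge\int_0^1\big(\lambda_p^*-sM\|\theta-\theta_*\|\big)_+\,ds\ \ge\ \frac{(\lambda_p^*)^2}{\lambda_p^*+2M\|\theta-\theta_*\|}. \tag{3.2}
$$

**Theorem 3.3** (Main theorem). *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, use scheme S1, and take $\eta_t=1$ and $\mathcal C=\mathbb R^p$. Let $\epsilon\in(0,1)$, and suppose that*
$$
D\le c\,\epsilon^2\frac{\lambda}{M}\qquad\text{and}\qquad\omega_t\le\frac{c\,\epsilon^2}{\sqrt{\log(2/\delta)}}\quad\text{for all }t\ge0 .
$$
*Then, with probability at least $1-\delta$, every step is defined and, for all $t\ge1$,*
$$
\|\theta^t-\theta_*\|\le26\,D\prod_{s=1}^{t-1}\left(1-(1-\epsilon)\frac{\mu(\theta^s)}{\lambda}\right),\qquad f(\theta^t)-f(\theta_*)\le\frac{C\lambda D^2}{t}. \tag{3.3}
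$$
*In particular, if $\lambda_p^*>0$, then on the same event*
$$
\limsup_{t\to\infty}\|\theta^t-\theta_*\|^{1/t}\le1-(1-\epsilon)\frac{\lambda_p^*}{\lambda_{r+1}^*}. \tag{3.4}
$$

**Remark 1.** The hypotheses do not involve $\lambda_p^*$, an eigenvalue gap, or a growth condition, and the minimizer need not be unique. The proof gives $c=10^{-6}$ and $C=12\cdot26^2$; we have not optimized these values. By (3.3), the theorem also holds for every $\mathcal C$ that contains the ball of radius $26D$ around $\theta_*$, since the projection is then never active.

### 3.2 Sequentially dependent sub-sampling

Under S2, the iterate $\theta^t$ may depend on $S_t$. We apply concentration only at the fixed point $\theta_*$, so no covering of the parameter set is needed. As in [EM15], we now require the sub-sampled Hessians to be Lipschitz.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and suppose that every $H_{S_t}$ is also $M$-Lipschitz. Use scheme S2, with $\eta_t=1$ and $\mathcal C=\mathbb R^p$. Assume $\lambda_p^*>0$, and put $\chi=1+\log(\lambda/\lambda_p^*)$. Let $\epsilon\in(0,1)$, let $c$ be as in Theorem 3.3, and suppose that*
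$$
D\le\frac{c\,\epsilon^2}{\sqrt\chi}\cdot\frac\lambda M\qquad\text{and}\qquad\omega_t\le\frac{c\,\epsilon^2}{\sqrt\chi}\quad\text{for all }t\ge0 .
$$
*Then, with probability at least $1-\delta$, every step is defined and (3.3) and (3.4) hold. If $S_t=S_0$ for all $t$, the condition on $\omega_t$ is needed only for $t=0$.*

### 3.3 Optimality of the radius and the sample sizes

**Theorem 3.5.** *Fix $M>0$. In (a) and (b), fix also any rank $r$, any spectrum $\lambda_1^*\ge\dots\ge\lambda_p^*\ge0$ with $\lambda=\lambda_{r+1}^*>0$, and any $K\ge\max\{\lambda_1^*,3\lambda\}$. All steps are unit steps without projection.*

*(a) There is a problem with these parameters on which, for every choice of samples, NewSamp cycles between two non-optimal points at distance $4\lambda/M$ from $\theta_*$.*

*(b) There is a quadratic problem with these parameters on which a sample of size at most $K/(4\lambda)$ gives $\tau_t=0$ with probability at least $1/2$.*

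*(c) For every $\Lambda\ge1$ and every integer $m\ge1$, there are a problem and a rank with $\lambda\in[1,2]$, $\lambda_1^*=1+\Lambda$, $K=7\Lambda$ and a $2M$-Lipschitz Hessian, for which the following holds. From some point with $\|e_0\|\le16\sqrt m/(\Lambda M)$, NewSamp with $|S_0|=m$ fails to converge with probability at least $1/2$, even if all later Hessians are exact.*

Part (a) matches the radius of Theorem 3.3 up to an absolute constant. For $r=p-1$ it shows that Newton's method can fail at distance $4\lambda_p^*/M$. Part (b) matches the later sample sizes up to logarithms. Part (c) shows that a Euclidean radius of order $\lambda/M$ can require $|S_0|\gtrsim\Lambda^2\asymp K\lambda_1^*/\lambda^2$, as in (3.1).

The rate (3.4) is also sharp up to the factor $1-\epsilon$. On a quadratic with exact Hessians, the error along the last eigenvector is multiplied by exactly $1-\lambda_p^*/\lambda$ at each step.

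### 3.4 Choosing the algorithm parameters

- *Step size.* The unit step suffices throughout the region of Theorem 3.3. Theorem 3.1 allows longer steps, with a radius that shrinks as $\Delta_t\to0$.
- *Sample size.* Only the first sample needs to be large. It removes the error in the directions of high curvature, after which $\tilde O(K/\lambda_{r+1}^*)$ samples per step suffice.
- *Rank threshold.* For fixed $\epsilon$, both the radius and the asymptotic number of iterations per digit of accuracy scale with $\lambda_{r+1}^*$. A smaller rank gives a larger radius and needs fewer samples, at the price of a slower linear rate.

## 4 Example: Generalized Linear Models

Let $f_i(\theta)=\Phi(\langle x_i,\theta\rangle)-y_i\langle x_i,\theta\rangle$, and assume that a minimizer $\theta_*$ exists. Suppose that $0\le\Phi''\le1$, that $\Phi''$ is $L_\Phi$-Lipschitz, and that $\|x_i\|^2\le R_x$. Since $\nabla^2f_i(\theta)=\Phi''(\langle x_i,\theta\rangle)x_ix_i^\top$, Assumptions 1 and 2 hold with $M=L_\Phi R_x^{3/2}$ and $K=R_x$, as observed in [EM15]. Theorem 3.3 and (3.1) give the following.

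**Corollary 4.1.** *There are absolute constants $c',C'>0$ such that, under S1 with unit steps and no projection, the conditions*
$$
\|e_0\|\le\frac{c'\lambda}{L_\Phi R_x^{3/2}},\qquad|S_0|\ge\frac{4R_x\lambda_1^*\ell_0}{\lambda^2},\qquad|S_t|\ge\frac{C'R_x}{\lambda}\,\ell_t\log\frac2\delta\quad(t\ge0)
$$
*imply (3.3) with $\epsilon=1/2$, with probability at least $1-\delta$.*

Nearly collinear covariates drive $\lambda_p^*$ to zero, and with it the radius given by (1.1). They do not affect these conditions, as long as $\lambda_{r+1}^*$ stays bounded below.

## 5 Conclusion

The radius of convergence of NewSamp is of order $\lambda_{r+1}^*/M$. The smallest eigenvalue determines the asymptotic rate, but under independent sub-sampling it plays no role in the radius or the sample sizes.

Two questions remain open. We do not know whether the factor $\sqrt\chi$ in Theorem 3.4 is necessary. We also do not know whether the sample sizes of Theorem 3.3 suffice when the projection is active; in that case we have only Theorem 3.1 and Corollary 3.2.

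## Appendix A. Proofs of Theorems and Lemmas

When we analyze a single step from a point $\theta$ with a matrix $A\succeq0$, we write
$$
e=\theta-\theta_*,\qquad g=\nabla f(\theta),\qquad\tau=\lambda_{r+1}(A),\qquad B=\max(A,\tau).
$$
A subscript $+$ refers to the next point, before any projection.

### A.1 The Newton residual of a convex function

The first lemma applies the standard gradient bound for nonnegative smooth functions to a difference of gradients.

**Lemma A.1.** *Let $y=\theta_*+x$. Suppose that $h$ is convex with an $M$-Lipschitz Hessian on the ball of radius $2\|x\|$ around $\theta_*$, and that $\nabla h(\theta_*)=0$. Then*
$$
\|\nabla^2h(y)x-\nabla h(y)\|^2\le4M\|x\|\,\langle\nabla h(y),x\rangle .
$$

*Proof.* Assume $x\ne0$. Fix $s\in(0,1)$ and put $y_s=\theta_*+sx$. For $\|w\|\le\|x\|$, define
$$
\psi(w)=\langle\nabla h(y+w)-\nabla h(y_s+w),x\rangle .
$$
Monotonicity of $\nabla h$ gives $\psi\ge0$ and $\psi(0)\le\langle\nabla h(y),x\rangle$.

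The gradient $\nabla\psi(w)=(\nabla^2h(y+w)-\nabla^2h(y_s+w))x$ is $2M\|x\|$-Lipschitz, and $\|\nabla\psi(0)\|\le M\|x\|^2$. Hence $w=-\nabla\psi(0)/(2M\|x\|)$ has norm at most $\|x\|/2$, and
$$
0\le\psi(w)\le\psi(0)-\frac{\|\nabla\psi(0)\|^2}{4M\|x\|}.
$$
It follows that $\|(\nabla^2h(y)-\nabla^2h(y_s))x\|^2\le4M\|x\|\langle\nabla h(y),x\rangle$. Average over $s$, using $\nabla h(y)=\int_0^1\nabla^2h(y_s)x\,ds$. ∎

### A.2 The one-step bound

**Lemma A.2.** *Suppose that $\tau>0$, and that $H\succeq\nu I$ on the ball of radius $2\|e\|$ around $\theta_*$, where $\nu\ge0$. For $\eta>0$, set*
$$
\beta=1-\frac{\eta\nu}{\tau},\qquad\Delta=\beta-|1-\eta|,\qquad\sigma=\frac{\eta\|A-H(\theta)\|}{\tau},\qquad L=\frac{\eta M\|e\|}{\tau}.
$$
*If $\Delta>0$ and $L\le\Delta^2/32$, then $e_+=e-\eta B^{-1}g$ satisfies $\|e_+\|\le(\beta+9\sigma^2/\Delta)\|e\|$.*

*Proof.* Divide $f$ and $A$ by $\tau$, so that $\tau=1$. Note that $0<\Delta\le\beta\le1$ and $L\le\Delta/32$.

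Suppose first that $\sigma>\Delta/4$. We have
$$
e_+=(I-\eta B^{-1}A)e+\eta B^{-1}(Ae-g). \tag{A.1}
$$
The eigenvalues of the symmetric matrix $I-\eta B^{-1}A$ lie in $[1-\eta,\,1-\eta\lambda_p(A)]\subset[-\beta,\,\beta+\sigma]$. Also $\eta\|Ae-g\|\le(\sigma+L/2)\|e\|$. The claim follows from $2\sigma+L/2\le\frac{33}{16}\sigma\le9\sigma^2/\Delta$.

Now let $\sigma\le\Delta/4$. Let $P$ be the orthogonal projector onto the span of eigenvectors $r+1,\dots,p$ of $A$. Put $x=Pe$, $z=e-x$ and $y=\theta_*+x$, and define
$$
h=\eta\Big(f-\frac\nu2\|\cdot-\theta_*\|^2\Big),\qquad J=\int_0^1\nabla^2h(\theta_*+sx)\,ds\succeq0,\qquad\Gamma=x^\top Jx .
$$
Then $\nabla h(y)=Jx$. Expanding $\nabla f(y)$ around $\theta=y+z$ gives
$$
\eta g=\eta\nu x+Jx+\eta Az+d,\qquad\|d\|\le\sigma\|z\|+\frac{\eta M}2\|z\|^2 .
$$
Since $B^{-1}x=x$ and $B^{-1}Az=z$, we obtain
$$
e_+=\beta x+(1-\eta)z-B^{-1}(Jx+d).
$$

*The component $Pe_+$.* Every point of the segment $[\theta_*,y]$ is within distance $\|e\|$ of $\theta$. Hence $J\preceq\eta A+(\sigma+L-\eta\nu)I$, and
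$$
\|PJP\|\le\eta-\eta\nu+\sigma+L\le2\beta-\Delta/2 .
$$
Therefore $\|PJx\|^2\le(2\beta-\Delta/2)\Gamma$, which gives $\|\beta x-PJx\|^2\le\beta^2\|x\|^2-\Delta\Gamma/2$. Moreover,
$$
2\beta\|x\|\|d\|\le\frac{4\beta\sigma^2}{\Delta}\|x\|^2+\beta\Big(\frac\Delta4+L\Big)\|z\|^2,\qquad\|d\|^2\le\Big(\sigma+\frac L2\Big)^2\|z\|^2\le\frac{\beta\Delta}8\|z\|^2 .
$$
As $Pe_+=\beta x-PJx-Pd$, it follows that
$$
\|Pe_+\|^2\le\Big(\beta^2+\frac{4\beta\sigma^2}\Delta\Big)\|x\|^2+\frac{\beta\Delta}2\|z\|^2-\frac\Delta2\Gamma. \tag{A.2}
$$

*The component $(I-P)e_+$.* Write
$$
Jx=\big(Jx-\nabla^2h(y)x\big)+\eta\big(H(y)-A\big)x+\eta(A-\nu I)x .
$$
By Lemma A.1, the first term has norm at most $2\sqrt{L\Gamma}$. The second has norm at most $L\|z\|+\sigma\|x\|$. The third is annihilated by $I-P$. Since $|1-\eta|+\sigma+3L/2\le\beta-\Delta/2$, we get
$$
\|(I-P)e_+\|\le(\beta-\Delta/2)\|z\|+2\sqrt{L\Gamma}+\sigma\|x\| .
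$$
The Cauchy–Schwarz inequality with weights $\beta-\Delta/2$ and $\Delta/2$ gives
$$
\|(I-P)e_+\|^2\le\beta\Big(\beta-\frac\Delta2\Big)\|z\|^2+\frac{16\beta L}\Delta\Gamma+\frac{4\beta\sigma^2}\Delta\|x\|^2. \tag{A.3}
$$

Add (A.2) and (A.3). The total coefficient of $\Gamma$ is nonpositive, because $L\le\Delta^2/32$. Thus
$$
\|e_+\|^2\le(\beta^2+8\beta\sigma^2/\Delta)\|e\|^2\le(\beta+4\sigma^2/\Delta)^2\|e\|^2 .\qquad∎
$$

**Proof of Theorem 3.1.** Condition on $\theta^t$, and apply Lemma B.1 with $\kappa=1$ to the matrices $\nabla^2f_i(\theta^t)/K$. With probability at least $1-\delta$,
$$
\|A_t-H(\theta^t)\|\le2K\sqrt{\log(2p/\delta)/|S_t|}. \tag{A.4}
$$
(If the right side exceeds $K$, this holds surely.) Now apply Lemma A.2. The projection does not increase the distance to $\theta_*\in\mathcal C$. ∎

**Proof of Corollary 3.2.** Use (A.4) at step $t$ with failure probability $\delta/(4(t+1)^2)$, and take a union bound. On the resulting event, $\|A_t-H(\theta^t)\|\le\lambda/4$ at every step.

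If $\|e_t\|\le\lambda/(256M)$, Weyl's inequality gives $\tau_t\in[\lambda/2,3\lambda/2]$, and so $\Delta_t\ge1/2$. The conditions of Theorem 3.1 then hold, and its sampling term is at most $\nu/(2\tau_t)$. Hence $\|e_{t+1}\|\le(1-\nu/(3\lambda))\|e_t\|$, and we conclude by induction. ∎

### A.3 Unit steps with relative Hessian errors

In Sections A.3–A.5 we divide the $f_i$ by $\lambda$, which leaves the iterates unchanged. Thus $\lambda=1$. Put
$$
\alpha=\lambda_p^*\in[0,1],\qquad W=H_*+I,
$$
and define, at a point $\theta$,
$$
F=f(\theta)-f(\theta_*),\qquad G=\langle g,e\rangle,\qquad N=\sqrt{\|e\|^2+10F},\qquad q=G/N^2 ,
$$
with $q=0$ if $N=0$. Convexity gives $0\le F\le G$, and clearly $\sqrt F\le N/3$.

Taylor's theorem gives $|F-\frac12\|e\|_{H_*}^2|\le\frac M6\|e\|^3$ and $\|g-H_*e\|\le\frac M2\|e\|^2$. Consequently,
$$
G\le\|e\|_W^2\le2N^2\quad\text{and}\quad N^2\le5\|e\|_W^2\qquad\text{whenever }M\|e\|\le1. \tag{A.5}
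$$

For the step $\theta_+=\theta-u$, where $u=B^{-1}g$, define
$$
b=\|u\|_B=\|g\|_{B^{-1}},\qquad Y=\|Ae-g\|_{B^{-1}} .
$$

**Lemma A.3.** *Let $0<\zeta\le10^{-4}$. Suppose that $M\|e\|\le\zeta$ and $-\zeta W\preceq A-H_*\preceq\zeta W$.*

*(a) We have $|\tau-1|\le2\zeta$, $\ W/3\preceq B\preceq2W$ and $Y\le4\zeta N$.*

*(b) We have $\|e_+\|\le(1-\alpha)\|e\|+9\zeta N$. If $M(\|e\|+Y)\le1/2$, then $N_+\le4(\|e\|+Y)$.*

*(c) If $MN\le\zeta$, then the extra condition in (b) holds, and*
$$
F_+\le F-\frac{b^2}3,\qquad N_+^2\le N^2-\frac2\tau(G-bY). \tag{A.6}
$$

*Proof.* (a) The hypothesis reads $(1-\zeta)H_*-\zeta I\preceq A\preceq(1+\zeta)H_*+\zeta I$. Monotonicity of eigenvalues gives $|\tau-1|\le2\zeta$ and $\lambda_p(A)\ge\alpha-2\zeta$. The bounds on $B$ follow from $(A+\tau I)/2\preceq B\preceq A+\tau I$. Finally, by (A.5),
$$
Y\le\sqrt3\big(\|(A-H_*)e\|_{W^{-1}}+\|H_*e-g\|\big)\le\sqrt3\,\zeta\big(\|e\|_W+\|e\|/2\big)\le4\zeta N .
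$$

(b) Use (A.1) with $\eta=1$. The matrix $I-B^{-1}A$ has norm $1-\lambda_p(A)/\tau\le1-\alpha+4\zeta$, and the second term of (A.1) has norm at most $Y/\sqrt\tau$. This proves the first claim.

The matrix $I-B^{-1}A$ is a contraction, and $B$ acts as $\tau I$ on its range. Hence $\|e_+\|_B\le\sqrt\tau\|e\|+Y$, and so $\|e_+\|_W\le\frac74(\|e\|+Y)$. Under the extra condition, $M\|e_+\|\le1$. The second claim then follows from (A.5).

(c) The extra condition follows from (a). Since $A$ and $B$ commute and $0\preceq A\preceq B$,
$$
b\le\|Ae\|_{B^{-1}}+Y\le\|e\|_B+Y\le(2+4\zeta)N .
$$
Thus $M\|u\|\le Mb/\sqrt\tau\le3\zeta$. Also $H(\theta)\preceq A+2\zeta W\preceq(1+6\zeta)B$. Taylor's theorem now gives
$$
F_+\le F-b^2+\frac{1+6\zeta}2b^2+\frac{\zeta}{2\tau}b^2\le F-\frac{b^2}3 .
$$

Let $\Pi=I-\tau B^{-1}$. It commutes with $A$ and $B$, and $0\preceq\Pi\preceq I$. Checking on each eigenvector of $A$ shows that $B=\tau I+A\Pi$. Therefore
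$$
G=\langle Bu,e\rangle=\tau\langle u,e\rangle+\langle\Pi u,Ae\rangle,\qquad|\langle\Pi u,Ae\rangle|\le\|u\|_B\|Ae\|_{B^{-1}}\le b(b+Y).
$$
Using $\|u\|^2\le b^2/\tau$, we obtain
$$
\|e_+\|^2\le\|e\|^2-\frac2\tau(G-bY)+\frac3\tau b^2 .
$$
Add ten times the bound on $F_+$, and use $3/\tau\le10/3$. ∎

The next lemma reduces Theorems 3.3 and 3.4 to a single estimate. A subscript $t$ denotes a quantity evaluated at $\theta^t$ and $A_t$.

**Lemma A.4.** *Suppose that the hypotheses of Lemma A.3(c) hold at every step $t\ge1$, with $\zeta\le10^{-4}\epsilon^2$. Suppose also that $N_1\le8D$ and*
$$
N_t\le26D\exp\Big(-\big(1-\tfrac\epsilon2\big)\sum_{s=1}^{t-1}q_s\Big)\qquad\text{for all }t\ge1. \tag{A.7}
$$
*Then (3.3) holds, and so does (3.4) when $\alpha>0$.*

*Proof.* We have $F\le G\le b\|e\|_B\le2bN$. By (A.6) and (A.7),
$$
F_{t+1}\le F_t-\frac{F_t^2}{12(26D)^2}.
$$
So, as long as $F_t$ stays positive, $1/F_t$ increases by at least $1/(12(26D)^2)$ per step. Since $F_1\le N_1^2$, we get $F_t\le12(26D)^2/t$.

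For the distance bound we may assume $e_s\ne0$ for $s\le t$, since $\theta_*$ is a fixed point. There are two cases.

*Case $\alpha\le\epsilon/22$.* Write $\mu=\mu(\theta^s)\le\alpha$. From $F\le G$ we get $q_s\ge\mu/(1+10\mu)$. Because $11\mu\le\epsilon/2$,
$$
\big(1-\tfrac\epsilon2\big)q_s\ge\frac{(1-\epsilon)\mu}{1-\mu}\ge-\log\big(1-(1-\epsilon)\mu\big).
$$
Substitute this in (A.7).

*Case $\alpha>\epsilon/22$.* Put $\xi=1-(1-\epsilon)\alpha$ and $\gamma=\epsilon\alpha/4$. Lemma A.3(a) and (b) give
$$
\|e_+\|+\gamma N_+\le(1-\alpha+4\gamma)\|e\|+(9+16\gamma)\zeta N\le\xi\|e\|+13\zeta N .
$$
If $\alpha\le1/2$ then $\xi\ge1/2$, and always $\xi\ge\epsilon$. Hence $\alpha\xi\ge\epsilon/44$, and $\xi\gamma\ge\epsilon^2/176\ge13\zeta$. Thus $\|e_t\|+\gamma N_t$ contracts by the factor $\xi$ at each step, so that $\|e_t\|\le10D\,\xi^{t-1}$. This implies the claim, because $\mu\le\alpha$.

Finally, let $\alpha>0$. By (3.2) and (3.3), $\mu(\theta^t)$ is bounded away from zero, so $e_t\to0$. Then $\mu(\theta^t)\to\alpha$ by (3.2), and (3.4) follows. ∎

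### A.4 Proof of Theorem 3.3

Take $c=10^{-6}$, $\zeta=10^{-4}\epsilon^2$ and $k=\log(2/\delta)\ge1$. The hypotheses become
$$
MD\le\zeta/100,\qquad\omega_t\le\zeta/(100\sqrt k).
$$

The only positive term in (A.6) is the one containing $bY$. We absorb it by adding a multiple of $\sqrt F$ to $N$. The square root makes the remaining sampling error proportional, in conditional mean, to the progress $q$, however small $q$ is.

*Step 1: the sub-sampled Hessians.* Call $t$ *active* if $\theta^t$ is defined and $M\|e_t\|\le\zeta/2$. This is determined before $S_t$ is drawn. Let $\mathcal G_t$ be the event that $t$ is active and
$$
\big\|W^{-1/2}(A_t-H(\theta^t))W^{-1/2}\big\|\le\omega_t .
$$
At an active time, $H(\theta^t)\preceq W$. Apply Lemma B.1 conditionally on the past, with $\kappa=K$, to the matrices $W^{-1/2}\nabla^2f_i(\theta^t)W^{-1/2}$. The probability that $t$ is active and $\mathcal G_t$ fails is at most $\delta/(4(t+1)^2)$.

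Therefore, with probability at least $1-\delta/2$,
$$
\mathcal G_t\text{ holds at every active time }t. \tag{A.8}
$$
On $\mathcal G_t$, the basic hypotheses of Lemma A.3 are satisfied.

*Step 2: the accumulated sampling error.* Let $Z_t=\|(A_t-H(\theta^t))e_t\|_{W^{-1}}$. For $t\ge1$, define
$$
X_t=\frac{24\sqrt{F_t}\,Z_t^2}{\epsilon N_t^3}\quad\text{if }\mathcal G_t\text{ holds and }F_t>0,\qquad X_t=0\quad\text{otherwise}.
$$
On $\mathcal G_t$ we have $Z_t^2\le2\omega_t^2N_t^2$. Hence $0\le X_t\le16\omega_t^2/\epsilon\le1/k$.

At an active time, Lemma A.1 gives
$$
\|H(\theta^t)e_t-g_t\|^2\le2\zeta G_t. \tag{A.9}
$$
Together with (A.5), this yields
$$
e_t^\top H(\theta^t)e_t\le G_t+\|e_t\|\sqrt{2\zeta G_t}\le2N_t\sqrt{G_t}.
$$
Let $\mathbb E_t$ denote expectation given the past. By the variance bound in Lemma B.1, applied with $v=W^{1/2}e_t$,
$$
\mathbb E_tZ_t^2\le\frac{\omega_t^2}4\,e_t^\top H(\theta^t)e_t\le\frac{\omega_t^2}2N_t\sqrt{G_t}.
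$$
Since $F_t\le G_t$, at every active time we have
$$
\mathbb E_tX_t\le\frac{12\omega_t^2}{\epsilon}q_t\le\frac\epsilon{100}q_t. \tag{A.10}
$$

By Lemma B.2, with probability at least $1-\delta/2$,
$$
\sum_{s=1}^tX_s\le1+2\sum_{s=1}^t\mathbb E_sX_s\qquad\text{for all }t. \tag{A.11}
$$
From now on we assume (A.8) and (A.11).

*Step 3: the first iteration.* Time $0$ is active, and
$$
Y_0\le\sqrt3\Big(\omega_0\|e_0\|_W+\tfrac32M\|e_0\|^2\Big). \tag{A.12}
$$
(The constant $1/2$ would suffice here; $3/2$ is needed in Section A.5.) Since $\|e_0\|_W\le\|e_0\|+\|e_0\|_{H_*}$, it follows that $\|e_0\|+Y_0\le2D$. Lemma A.3(b) gives $N_1\le8D$.

*Step 4: the potential.* Let
$$
V=N+\frac\epsilon2\sqrt F,\qquad\text{so that}\qquad N\le V\le(1+\epsilon/6)N .
$$
Consider a time $t\ge1$ with $N_t\le26D$, and drop the subscript. Then $MN\le\zeta/2$, so $t$ is active and (A.6) holds.

Suppose that $F>0$. Concavity of the square root, followed by maximization over $b$, gives
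$$
V_+\le V-\frac G{\tau N}+\frac{bY}{\tau N}-\frac{\epsilon b^2}{12\sqrt F}\le V-\frac G{\tau N}+\frac{4\sqrt F\,Y^2}{\epsilon N^2}.
$$
By (A.9) and $B\succeq W/3$, we have $Y^2\le6Z^2+12\zeta G$. Dividing by $V$, we get
$$
\frac{V_+}V\le1-\Big(1-2\zeta-\frac\epsilon6-\frac{16\zeta}\epsilon\Big)q+X .
$$
Therefore
$$
V_{t+1}\le V_t\exp\big(-(1-\tfrac\epsilon4)q_t+X_t\big). \tag{A.13}
$$
If $F_t=0$, then $\theta^{t+1}=\theta^t$ and $q_t=X_t=0$, so (A.13) still holds.

We now prove (A.7) by induction. It holds for $t=1$. If it holds at times $1,\dots,t$, then (A.10) and (A.13) are valid at these times. With (A.11), this gives
$$
N_{t+1}\le V_{t+1}\le\frac76\cdot8D\cdot\exp\Big(1-\big(1-\tfrac\epsilon4-\tfrac\epsilon{50}\big)\sum_{s=1}^tq_s\Big).
$$
Since $\frac{28}3\exp(1)<26$, (A.7) holds at time $t+1$. Lemma A.4 completes the proof. ∎

### A.5 Proof of Theorem 3.4

Set $\zeta=10^{-4}\epsilon^2/\sqrt\chi$, so that $MD\le\zeta/100$ and $\omega_t\le\zeta/100$. By Lemma B.1 and a union bound, with probability at least $1-\delta$,
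$$
\big\|W^{-1/2}(H_{S_t}(\theta_*)-H_*)W^{-1/2}\big\|\le\omega_t\qquad\text{for all }t .
$$
This uses only the marginal law of each $S_t$. For a fixed sub-sample, the event at $t=0$ suffices. The rest of the argument is deterministic.

Since $H_{S_t}$ is $M$-Lipschitz, the basic hypotheses of Lemma A.3 hold whenever $M\|e_t\|\le\zeta/2$. The decomposition
$$
A_0e_0-g_0=\big(A_0-H_{S_0}(\theta_*)\big)e_0+\big(H_{S_0}(\theta_*)-H_*\big)e_0+\big(H_*e_0-g_0\big)
$$
gives (A.12), and hence $N_1\le8D$.

The variance bound is no longer available, so we use a different potential:
$$
V=N^{1-a}F^{a/2},\qquad a=\frac\epsilon{4\chi}.
$$
If $M\|e\|\le1/2$, then (3.2) gives $\mu\ge\alpha^2/2$ on the segment $[\theta_*,\theta]$. Integrating along it, we get $F\ge\alpha^2\|e\|^2/4$, and so $N\le4\sqrt F/\alpha$. Since $(4/\alpha)^a\le2$, it follows that
$$
V\le N\le2V\qquad\text{whenever }M\|e\|\le1/2. \tag{A.14}
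$$

Consider a time $t\ge1$ with $N_t\le26D$, so that Lemma A.3(c) applies. If $F>0$, then (A.6) and $1+x\le\exp(x)$ give
$$
V_+\le V\exp\left(-\frac{(1-a)q}\tau+\frac{bY}{\tau N^2}-\frac{ab^2}{6F}\right).
$$
Maximizing over $b$, and using $Y\le4\zeta N$ and $F\le G$, we find
$$
\frac{bY}{\tau N^2}-\frac{ab^2}{6F}\le\frac{3FY^2}{2a\tau^2N^4}\le\frac{32\zeta^2}a\,q .
$$
Our choices ensure that $a+2\zeta+32\zeta^2/a\le\epsilon/2$. Hence
$$
V_{t+1}\le V_t\exp\big(-(1-\tfrac\epsilon2)q_t\big),
$$
and this is trivially true when $F_t=0$.

Lemma A.3(b) gives $N_{t+1}\le5N_t$, so (A.14) applies at $\theta^{t+1}$. By induction,
$$
N_t\le16D\exp\Big(-\big(1-\tfrac\epsilon2\big)\sum_{s=1}^{t-1}q_s\Big)\qquad\text{for all }t\ge1 .
$$
This implies (A.7), and Lemma A.4 completes the proof. ∎

### A.6 Proof of Theorem 3.5

Given $\lambda$, let $R=4\lambda/M$. Let $\psi$ be the even convex function with
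$$
\psi(0)=\psi'(0)=0,\qquad\psi''(s)=M\big(\min\{|s|,\,R-|s|\}\big)_+ .
$$
Then $\psi''$ is $M$-Lipschitz and $0\le\psi''\le2\lambda$. For $s\ge R$, we have $\psi''(s)=0$ and $\psi'(s)=MR^2/4=\lambda R$.

(a) Let every $f_i$ equal
$$
f(\theta)=\frac12\sum_{j=1}^p\lambda_j^*\theta_j^2+\psi(\theta_{r+1}).
$$
Both assumptions hold, and the Hessian at $\theta_*=0$ has the prescribed spectrum. Let $v$ be the $(r+1)$-th coordinate vector. At $\pm Rv$, the Hessian is $H_*$ and the gradient is $\pm2\lambda Rv$. Since $Bv=\lambda v$, the next iterate is $\mp Rv$.

(b) Let $k=\lfloor K/\lambda\rfloor$, let $n$ be a multiple of $k$, and put
$$
f_i(\theta)=\frac12\sum_{j\le r}\lambda_j^*\theta_j^2+\frac k2\,\mathbf 1\{i\le n/k\}\sum_{j>r}\lambda_j^*\theta_j^2 .
$$
The average has the prescribed spectrum, and Assumption 2 holds. A sample $S$ contains an index $i\le n/k$ with probability at most $|S|/k\le2|S|\lambda/K\le1/2$. If it contains none, then $H_S$ has rank at most $r$.

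(c) Choose an integer $d\ge\max\{m^2,\Lambda\}$, and let $\lambda=1+\Lambda/d$. Write $\theta=(s,v)\in\mathbb R\times\mathbb R^d$. Take $r=d=p-1$, so that $B_t=A_t$. The $n=2d$ components are
$$
f_{j,\pm}(\theta)=\frac12\|\theta\|^2+\frac\Lambda2(s\pm v_j)^2+\psi(\|v\|),\qquad j=1,\dots,d .
$$
Their average is $\frac{1+\Lambda}2s^2+\frac\lambda2\|v\|^2+\psi(\|v\|)$.

With $\rho=\|v\|$, the Hessian of $\psi(\|v\|)$ has radial eigenvalue $\psi''(\rho)$ and tangential eigenvalue $\psi'(\rho)/\rho$. Both lie in $[0,2\lambda]$, and they differ by at most $M\rho/2$. This Hessian therefore changes at rate at most $M$ radially and at most $M/2$ tangentially, so it is $2M$-Lipschitz. The component Hessians are bounded by $1+2\Lambda+2\lambda\le7\Lambda$.

Start at $(s_0,0)$, where $s_0=2R\sqrt m/\Lambda\le16\sqrt m/(\Lambda M)$. With probability at least $1-m^2/(2d)\ge1/2$, the first sample has $m$ distinct values of $j$. In that case, let $w\in\mathbb R^d$ be the sum of the sampled signed coordinate vectors, divided by $\sqrt m$. The plane spanned by $(1,0)$ and $(0,w)$ is invariant under $A_0$, which acts on it as
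$$
\begin{pmatrix}1+\Lambda&\Lambda/\sqrt m\\ \Lambda/\sqrt m&1+\Lambda/m\end{pmatrix}.
$$
The gradient is $((1+\Lambda)s_0,0)$. So the first iterate $(s^1,v^1)$ satisfies
$$
\|v^1\|=\frac\Lambda{\sqrt m}\cdot\frac{(1+\Lambda)s_0}{1+\Lambda+\Lambda/m}\ge\frac{\Lambda s_0}{2\sqrt m}=R .
$$
Whenever $\|v\|\ge R$, an exact Newton step maps $v$ to $-Rv/\|v\|$. Hence $v^t$ alternates between two opposite vectors of norm $R$ for all $t\ge2$. ∎

## Appendix B. Useful lemmas

We use the operator Bernstein inequality of [GN10]. Let $T_1,\dots,T_n$ be symmetric $p\times p$ matrices with $\sum_iT_i=0$, $\|T_i\|\le\gamma$ and $\|\frac1n\sum_iT_i^2\|\le\sigma^2$. For a uniform sample $S$, drawn with or without replacement, and $0<\omega\le2\sigma^2/\gamma$,
$$
\mathbb P\left(\Big\|\frac1{|S|}\sum_{i\in S}T_i\Big\|>\omega\right)\le2p\exp\left(-\frac{|S|\omega^2}{4\sigma^2}\right).
$$

**Lemma B.1.** *Let $0\preceq U_i\preceq\kappa I$ for $i\le n$, and suppose that their mean satisfies $\bar U\preceq I$. Let $U_S$ be their mean over a uniform sample $S$. For $0<\omega\le2$ and every vector $v$,*
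$$
\mathbb P\big(\|U_S-\bar U\|>\omega\big)\le2p\exp\left(-\frac{|S|\omega^2}{4\kappa}\right),\qquad\mathbb E\|(U_S-\bar U)v\|^2\le\frac\kappa{|S|}\,v^\top\bar Uv .
$$

*Proof.* The matrices $T_i=U_i-\bar U$ satisfy $\|T_i\|\le\kappa$ and $\frac1n\sum_iT_i^2\preceq\frac1n\sum_iU_i^2\preceq\kappa\bar U$. The first claim is the Bernstein inequality with $\gamma=\sigma^2=\kappa$.

For the second claim, expand the square. Each diagonal term has mean at most $\kappa\,v^\top\bar Uv$. The cross terms have mean zero under sampling with replacement. They have nonpositive mean under sampling without replacement, because $\sum_iT_iv=0$. ∎

**Lemma B.2.** *Let $(X_t)_{t\ge1}$ be an adapted sequence with values in $[0,1/k]$, and let $\mathbb E_t$ denote expectation given the past before time $t$. With probability at least $1-\exp(-k)$,*
$$
\sum_{s=1}^tX_s\le1+2\sum_{s=1}^t\mathbb E_sX_s\qquad\text{for all }t .
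$$

*Proof.* Since $\exp(x)\le1+2x$ on $[0,1]$, we have $\mathbb E_t\exp(kX_t)\le\exp(2k\,\mathbb E_tX_t)$. Thus $\exp\big(k\sum_{s\le t}(X_s-2\mathbb E_sX_s)\big)$ is a nonnegative supermartingale starting from $1$. By Ville's maximal inequality, the probability that it ever exceeds $\exp(k)$ is at most $\exp(-k)$. ∎
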